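# Iterative Least Squares for Matrix Factor Models from Irrelevant Weights: A Phase Transition at $T\asymp p_1p_2$

Claude

*Autonomous unpublished manuscript*

The iterative least squares algorithm of He, Zhao and Zhou (2023) starts from two weight matrices chosen by the user, and its theory requires them to be correlated with the unknown loadings. We ask what happens when they are not. We consider weights so uninformative that the population version of the algorithm stays orthogonal to the loadings for ever. For Gaussian data with strong factors and comparable dimensions, the answer changes at $T\asymp p_1p_2$, and the longer sample is the harmful one. If $T\ll p_1p_2$, the algorithm attains its usual rate after $O(\log\log p_1p_2)$ sweeps, even with over-estimated factor numbers. If $T\gg p_1p_2$, correlated errors can trap it permanently, and white errors delay it by order $(T/p_1p_2)^{1/3}$ sweeps. Starting on a subsample repairs the failure. With one working factor, we prove success for all deterministic weights and general dependent Gaussian errors when $p_1+p_2\lesssim T\ll p_1p_2$.

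## 1 Introduction

Factor models summarize a large panel by a few latent series; see, for example, Bai (2003) and Fan and Liao (2022). For $p_1\times p_2$ observations, Wang et al. (2019) introduced the model
$$X_t=\mathbf RF_t\mathbf C^\top+E_t,\qquad t=1,\dots,T,\tag{1.1}$$
with $k_1\times k_2$ factors $F_t$, loadings $\mathbf R,\mathbf C$ and errors $E_t$. Chen and Fan (2023) and Yu et al. (2022) estimated the loadings by eigen-analysis. He, Zhao and Zhou (2023), henceforth HZZ, proposed a least squares iteration, RPILS, started from weight matrices $W_1,W_2$.

Like Fan and Liao (2022), HZZ assume that the weights are relevant. The smallest singular value of $W_1^\top\mathbf R/p_1$ must be much larger than $p_1^{-1/2}$, and likewise for $W_2$. They suggest that an orthogonal start would never lead to the true space. Since the loadings are unknown, the user cannot ensure relevance. **Does RPILS need it?**

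Existing results do not settle this. Liao et al. (2026) avoid weights in over-estimated vector models by using principal components. Uschmajew (2014) and Li et al. (2026) study alternating schemes as optimization methods. The closest work concerns randomly started power iteration for one spike in a cubical tensor with i.i.d. Gaussian noise (Richard and Montanari, 2014; Huang et al., 2022; Wu and Zhou, 2024). Wu and Zhou's recursion shows that noise can supply overlap with the signal, much as rounding errors do in the matrix power method (Wilkinson, 1965). Those models have neither unequal dimensions nor dependent errors, and the transition found here does not appear in them.

This article makes three contributions. Firstly, we show that sampling error rescues RPILS from irrelevant weights when $T\ll p_1p_2$. Secondly, we show that this range is sharp, with a permanent trap under the error covariance of HZZ's own simulations and a cube-root delay under white errors. Thirdly, for one working factor, we remove every condition on the direction of the weights and all separability of the errors.

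Section 2 treats irrelevant weights, Section 3 treats arbitrary weights, and Section 4 discusses limitations. The proofs are in the supplementary materials.

We use the following notation. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The smallest singular value of $A$ is $\nu_{\min}(A)$, and $\operatorname{cond}(A)=\|A\|/\nu_{\min}(A)$. The polar decomposition is $A=\operatorname{pol}(A)(A^\top A)^{1/2}$; if it is not unique, any choice is allowed. We write $\mathbb E_T=T^{-1}\sum_{t\le T}$, $p=p_1+p_2$ and $\epsilon=\sqrt{p/T}$. Limits are taken as $T,p_1,p_2\to\infty$ with fixed factor numbers. The constants $c,C$ may change from line to line.

## 2 Iterative Least Squares from Blind Weights

### 2.1 The algorithm and the weights

Write (1.1) as
$$X_t=\beta\,UF_tV^\top+E_t,\qquad U^\top U=I_{k_1},\quad V^\top V=I_{k_2},\quad \beta\ge1,$$
with $U,V$ deterministic. The strong factors of HZZ correspond to $\beta^2=p_1p_2$. The decisive parameter is
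$$\lambda=\beta/\sqrt T .$$

Fix working factor numbers $m_1,m_2$ and deterministic weights with $W_i^\top W_i=p_iI_{m_i}$. Set $U_0=W_1/\sqrt{p_1}$ and $V_0=W_2/\sqrt{p_2}$. Up to scaling, one sweep of RPILS is
$$Z_t=U_s^\top X_tV_s,\qquad U_{s+1}=\operatorname{pol}(\mathbb E_TX_tV_sZ_t^\top),\qquad V_{s+1}=\operatorname{pol}(\mathbb E_TX_t^\top U_{s+1}Z_t).\tag{2.1}$$
The overlaps with the loadings are $a_s=U^\top U_s$ and $b_s=V^\top V_s$. We call sweep $s$ *accurate* if
$$\|(I-U_sU_s^\top)U\|+\|(I-V_sV_s^\top)V\|\le C_*\Big(\frac{\epsilon}{\beta}+\frac1{\beta^2}\Big),\tag{2.2}$$
where $C_*$ is the constant supplied by Lemma S2.3. For strong factors and $p_1\asymp p_2$, the square of this bound is of order $1/(Tp)+1/(p_1p_2)^2$. That is the rate HZZ obtain from fully relevant weights.

**Assumption 2.1.** The arrays $(F_t)$ and $(E_t)$ are independent, centered and Gaussian, with
$$\mathbb E\,E_{t,ij}E_{t',i'j'}=\Sigma_{0,tt'}\Sigma_{1,ii'}\Sigma_{2,jj'},\qquad \mathbb E\,F_{t,ij}F_{t',i'j'}=\Omega_{0,tt'}\Omega_{1,ii'}\Omega_{2,jj'}.$$
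All six matrices have eigenvalues in $[1/C_0,C_0]$, and $\Sigma_0,\Omega_0$ have unit diagonal.

**Assumption 2.2.** We have $m_i\ge k_i$, and the weights are *blind*: $U^\top\Sigma_1^jW_1=0$ and $V^\top\Sigma_2^jW_2=0$ for all $j\ge0$.

Assumption 2.1 covers the factor and error processes in HZZ's simulations. When $\Sigma_1$ and $\Sigma_2$ are identities, blindness is just orthogonality to the loadings. In general it also prevents the error covariance from rotating the weights towards them. Indeed, if expectations replace the averages in (2.1), then $U_s$ spans the same space as $\Sigma_1^sW_1$, and $a_s=b_s=0$ for every $s$.

### 2.2 Theoretical properties

The first theorem shows that the sample algorithm succeeds where the population algorithm fails.

**Theorem 2.1.** *There is a constant $C_1$ with the following property. Suppose Assumptions 2.1 and 2.2 hold, $\beta^2/T\to\infty$, and either $T\ge C_1p$ or $p=O(\beta)$. Then, with probability tending to one, every sweep $s\ge\log_2\log\beta+4$ is accurate.*

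For strong factors and $p_1\asymp p_2$, this covers the whole range $1\ll T\ll p_1p_2$. The next theorem shows that the upper end cannot be moved.

**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold. For $i=1,2$, let $W_i$ span the leading $m_i$ eigenvectors of $\Sigma_i$, and let the ratio of the $(m_i+1)$-th to the $m_i$-th eigenvalue be at most a constant $\rho<1$. If $\beta^2/T\to0$ and $\beta p/T\to0$, then*
$$\sup_{s\ge0}\big(\|a_s\|+\|b_s\|\big)=O_P\big(T^{-1/2}+p/T\big).$$

For strong factors and $p_1\asymp p_2$, both conditions reduce to $T\gg p_1p_2$. The estimated spaces then remain asymptotically orthogonal to the true ones, however long the algorithm runs.

For an example, take $k_i=m_i=1$, equal weights $W_i=\mathbf 1$, and loadings that sum to zero. Let $\Sigma_i$ have unit diagonal and off-diagonal entries $1/p_i$, as in HZZ's simulations. Its leading eigenvector is $\mathbf 1$, and we can take $\rho=1/2$. In this one model, with this one starting point, **RPILS is consistent if $T\ll p_1p_2$ and inconsistent if $T\gg p_1p_2$.**

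Under white errors the algorithm does escape, but a longer sample slows it down.

**Theorem 2.3.** *Suppose Assumptions 2.1 and 2.2 hold, with $\Sigma_1,\Sigma_2,\Omega_1,\Omega_2$ equal to identities. Let $p=O(\beta)$ and $\beta^2/T\to0$, and let $s^*$ be the first sweep from which all sweeps are accurate. Then*
$$(T/\beta^2)^{1/3}=O_P(s^*),\qquad s^*=O_P\big((T/\beta^2)^{1/3}+\log\log\beta\big).$$

The mechanism behind the three theorems is as follows. The first sweep creates an overlap of order $T^{-1/2}$ by chance. Later sweeps multiply $a_s$ by roughly $\beta^2\|b_s\|^2$, and symmetrically for $b_s$. Overlaps therefore reinforce each other only above the level $1/\beta$, and chance reaches that level when $T\ll\beta^2$. This suggests a remedy.

**Corollary 2.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $T_0\le T$, with $T_0\to\infty$, satisfy the conditions of Theorem 2.1. Run $\lceil\log_2\log\beta\rceil+4$ sweeps on the first $T_0$ observations, and then continue on the full sample. With probability tending to one, all full-sample sweeps from the second onwards are accurate, however large $T$ is.*

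## 3 Iterative Least Squares from Arbitrary Weights

For general weights, the error covariance can create overlap with the loadings, but it can also cancel overlap that is already present. We now show that, with one working factor, such cancellation cannot defeat the algorithm. The true factor numbers remain arbitrary.

**Assumption 3.1.** The array $(E_{t,ij})$ is centered Gaussian, and its $Tp_1p_2\times Tp_1p_2$ covariance matrix has eigenvalues in $[1/C_0,C_0]$. The factors are independent of the errors. With probability tending to one, $\mathbb E_T\operatorname{Vec}(F_t)\operatorname{Vec}(F_t)^\top$ has eigenvalues in $[1/C_0,C_0]$.

**Theorem 3.1.** *Suppose Assumption 3.1 holds, $m_1=m_2=1$, $p=O(T)$ and $\beta^2/T\to\infty$. For any deterministic unit vectors $U_0,V_0$, with probability tending to one,*
$$\|(I-UU^\top)U_s\|+\|(I-VV^\top)V_s\|\le C/\beta\qquad\text{for all }s\ge C\log\log\beta.\tag{3.1}$$

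By Theorem 2.2, the threshold $\beta^2\asymp T$ is again sharp.

The vectors in (3.1) determine the full loading spaces. The matrix $\mathbb E_TX_tV_sV_s^\top X_t^\top$ equals $\beta^2UGU^\top+O(\beta)$ in spectral norm, where $G$ has eigenvalues of order one. Its leading $k_1$ eigenvectors therefore estimate the span of $U$ with error $O(1/\beta)$, and similarly for $V$. This last step is the projected estimator of Yu et al. (2022).

## 4 Discussion

Sampling error can do the work of the relevance condition, but only while $T$ is small compared with the factor strength $\beta^2$. HZZ's simulations have $T\le p_1p_2/20$, whereas both of their datasets have $T>p_1p_2$. We do not suggest that those analyses were trapped, and we report no numerical experiments.

Our proofs use Gaussian errors. With several working factors, they also use separable covariances and blind weights. Extending Theorem 3.1 to several working factors remains open, as does finding the limiting failure probability when $T/\beta^2$ tends to a positive constant.

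---

# Supplementary Materials

Section S1 proves the main results, using the lemmas in Section S2.

For a sweep $(\hat U,\hat V)\mapsto(\hat U',\hat V')$, denote the overlaps by $a,b,a',b'$. Let $A$ and $B$ be the two matrices whose polar factors are taken in (2.1). Let $A^E(\hat U,\hat V)$ and $B^E(\hat U',\hat U,\hat V)$ be the same expressions with $E_t$ in place of $X_t$. Put
$$\Phi=\beta^2\,\mathbb E_T[F_tbb^\top F_t^\top]\,a,\qquad \Psi=\beta^2\,\mathbb E_T[F_t^\top a'a^\top F_t]\,b,\qquad \chi(\hat U,\hat V)=\|\mathbb E_T F_t\otimes\hat U^\top E_t\hat V\|.$$
A *noise trajectory* is a run of (2.1) on the data $E_t$. Comparing iterates with an auxiliary trajectory is in the spirit of Chen et al. (2019).

In Sections S1.1–S1.3 we work on the event of Lemma S2.1, and we discard further events whose total probability is at most an arbitrary fixed $\delta>0$. Constants may depend on $\delta$, except for $C_*$ and $C_1$.

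## S1 Proofs of the main theorems

### S1.1 Proofs of Theorem 2.1 and Corollary 2.1

We use one elementary fact. If a Gaussian $k\times m$ matrix, $k\le m$, has any mean and covariance at least $\sigma^2I$, then $\mathbb P(\nu_{\min}\le t\sigma)\le Ct$. Indeed, $\sqrt k\,\nu_{\min}$ is at least the smallest distance from a row to the span of the other rows, and we can condition on those rows.

*The first sweep.* Since $a_0=b_0=0$, we have $Z_t=U_0^\top E_tV_0$ and
$$A=A^E=\mathbb E_TE_tV_0Z_t^\top,\qquad B=B^E+V\Xi,\qquad \Xi=\beta\,\mathbb E_TF_t^\top a_1Z_t .$$
The sample second moment matrix of $\operatorname{Vec}(Z_t)$ has eigenvalues of order one. By blindness, $(U^\top E_tV_0)_t$ is independent of $(Z_t)_t$. Given $(Z_t)$, the matrix $U^\top A$ is therefore centered Gaussian with covariance of order $I/T$.

Given all the errors, $\Xi$ is centered Gaussian. For any matrix $Y$, the variance of $\langle Y,\Xi\rangle$ is of order
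$$\lambda^2\,\mathbb E_T\|a_1Z_tY^\top\|^2\asymp\lambda^2\|a_1\|^2\|Y\|^2 .$$
Hence
$$\nu_{\min}(U^\top A)\asymp\|U^\top A\|\asymp T^{-1/2},\qquad \|\Xi\|\lesssim\lambda\|a_1\|\lesssim\nu_{\min}(V^\top B).\tag{S1.1}$$
Also $\|A^E\|+\|B^E\|\le C(1+\epsilon)$, by Cauchy–Schwarz and (S2.1). Take $C_1=\epsilon_0^{-2}$, with $\epsilon_0$ from Lemma S2.4.

*Case 1: $T<C_1p$ and $p=O(\beta)$.* Lemma S2.2(3) and (S1.1) give $\nu_{\min}(a_1)\gtrsim p^{-1/2}$, and then $\nu_{\min}(b_1)\gtrsim\min(1,\beta/p)\gtrsim1$. Lemma S2.3 applies with $\kappa\lesssim T^{-1/2}$.

*Case 2: $T\ge C_1p$.* Let $(U_s^0,V_s^0)$ be the noise trajectory started at $(U_0,V_0)$. We claim that, for a constant $M$,
$$\|U^\top U_s^0\|+\|V^\top V_s^0\|+\chi(U_s^0,V_s^0)\le M^sT^{-1/2}\qquad\text{for all }s\ge1.\tag{S1.2}$$

Let $\mathcal E$ be the set of error arrays satisfying (S2.1). By Lemmas S2.2(1) and S2.4(1) and induction, $(U_s^0,V_s^0)$ is a $C^sT^{-1/2}$-Lipschitz function of the array on $\mathcal E$.

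Let $J$ be the orthogonal reflection that fixes the span of the matrices $\Sigma_1^jW_1$ and negates its complement. Then $J$ commutes with $\Sigma_1$, fixes $U_0$ and negates $U$. The map $E_t\mapsto JE_t$ preserves both the law of the errors and the set $\mathcal E$, and it negates $U^\top U_s^0$. Thus each entry of $U^\top U_s^0$ is nonpositive on a subset of $\mathcal E$ of probability at least $1/3$, and nonnegative on another such subset.

By Gaussian concentration, the probability that $\mathcal E$ holds and this entry exceeds $tC^sT^{-1/2}$ in modulus is at most $Ce^{-ct^2}$. The same argument applies to $V^\top V_s^0$. Since the factors are independent of the noise trajectory, $\mathbb E[\chi(U_s^0,V_s^0)^2;\mathcal E]\le C/T$. Summing the tail bounds over $s$ proves (S1.2).

Now $U_1=U_1^0$, and all singular values of $A$ are of order one. Thus all singular values of $a_1$ are of order $T^{-1/2}$. By (S1.1) and Lemma S2.2,
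$$\|V_1-V_1^0\|\lesssim\min(1,\beta/T)\lesssim\nu_{\min}(b_1).$$
As $\min(1,\beta/T)\ge T^{-1/2}$, (S1.2) shows that all singular values of $b_1$ are of order $\min(1,\beta/T)$. Finally, $\beta\|a_1\|\asymp\lambda\to\infty$, so Lemma S2.4(2) applies.

For the corollary, the output on the subsample has $\nu_{\min}(a),\nu_{\min}(b)\ge1/2$. Lemma S2.3 holds for arbitrary, possibly data-dependent, frames, so it applies on the full sample. ∎

### S1.2 Proof of Theorem 2.2

Put $\omega=T^{-1/2}+\epsilon^2$. Then $\beta\omega\to0$ and $\omega=o(\epsilon)$. Let $D_1=U_0^\top\Sigma_1U_0$ and $D_2=V_0^\top\Sigma_2V_0$, and define
$$G_1=\frac{(I-U_0U_0^\top)A^E(U_0,V_0)}{\operatorname{tr}D_2},\qquad G_2=\frac{(I-V_0V_0^\top)B^E(U_0,U_0,V_0)}{\operatorname{tr}D_1}.$$
These matrices are centered and have norm $O(\epsilon)$. Moreover $\mathbb E\|x^\top G_i\|^2\le C/T$ for every deterministic unit vector $x$. Since $\|U^\top\Sigma_1^j\|\,\|D_1^{-j}\|\le C\rho^j$, Markov's inequality gives
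$$\sum_{j\ge0}\|U^\top\Sigma_1^jG_1D_1^{-j-1}\|+\sum_{j\ge0}\|V^\top\Sigma_2^jG_2D_2^{-j-1}\|+\chi(U_0,V_0)\le CT^{-1/2}.\tag{S1.3}$$

We prove by induction that $U_s$ and $V_s$ span the same spaces as $U_0+Y_{1,s}$ and $V_0+Y_{2,s}$, where $U_0^\top Y_{1,s}=0$, $V_0^\top Y_{2,s}=0$ and
$$\|Y_{i,s}\|\le K\epsilon,\qquad \|a_s\|,\|b_s\|\le K'\omega .$$
The constant $K$ is chosen first, and then $K'$. A sweep commutes with right rotations of the frames. We may therefore take $U_s=\operatorname{pol}(U_0+Y_{1,s})=U_0+Y_{1,s}+O(K^2\epsilon^2)$, and similarly for $V_s$.

By Lemma S2.1, $\chi(U_s,V_s)\le CK\omega$. Since $\beta\omega\to0$, (S2.2) gives $A=A^E+o(\omega)$. Consequently
$$U_0^\top A=(\operatorname{tr}D_2)D_1+O(K\epsilon),\qquad (I-U_0U_0^\top)A=(\operatorname{tr}D_2)(\Sigma_1Y_{1,s}+G_1)+O(K^2\omega).$$
Multiplying the second matrix by the inverse of the first yields
$$Y_{1,s+1}=(\Sigma_1Y_{1,s}+G_1)D_1^{-1}+O(K^2\omega).$$
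On matrices orthogonal to $U_0$, the map $Y\mapsto\Sigma_1YD_1^{-1}$ has norm at most $\rho$. Hence, uniformly in $s$,
$$Y_{1,s+1}=\sum_{j=0}^s\Sigma_1^jG_1D_1^{-j-1}+O(K^2\omega).$$
It follows that $\|Y_{1,s+1}\|\le C\epsilon+o(\epsilon)\le K\epsilon$. By (S1.3),
$$\|a_{s+1}\|\le\|U^\top Y_{1,s+1}\|\le CK^2\omega\le K'\omega .$$

L S2.2(1) also gives $U_{s+1}=\operatorname{pol}(U_0D_1)+O(K\epsilon)=U_0+O(K\epsilon)$. Therefore $\operatorname{tr}(U_s^\top\Sigma_1U_{s+1})=\operatorname{tr}D_1+O(K\epsilon)$ and $B=B^E+o(\omega)$. The same calculation applies to $B$, with the indices 1 and 2 exchanged. This closes the induction. ∎

### S1.3 Proof of Theorem 2.3

Set $g=\sqrt T\,U^\top A^E(U_0,V_0)$ and $h=\sqrt T\,V^\top B^E(U_0,U_0,V_0)$. As in (S1.1), their singular values are of order one, and $\chi(U_0,V_0)\lesssim T^{-1/2}$. Write
$$\xi_s=\beta a_s,\qquad\eta_s=\beta b_s,\qquad x_s=\|\xi_s\|+\|\eta_s\|,\qquad y_s=\sum_{j<s}(\lambda+x_j^3).$$
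Let $\alpha_sg$ and $\gamma_sh$ be the orthogonal projections of $\xi_s$ and $\eta_s$ onto $g$ and $h$. The hypotheses imply $\epsilon\lesssim\lambda$, $\beta\epsilon^2\lesssim\lambda^2$ and $T^{-1/4}\lesssim\lambda^{1/3}$.

Fix $K\ge1$. We claim that for $s\ge1$, up to and including the first sweep with $x_s>K$:

1. $\xi_s=\alpha_sg+o(x_s)$ and $\eta_s=\gamma_sh+o(x_s)$, with $\alpha_s,\gamma_s>0$;
2. $1/L_1\le\alpha_s/\gamma_s\le L_1$;
3. $y_s\le L_2x_s$.

Here $L_1,L_2$ are constants that may depend on $K$. For $s=1$, (S2.2) gives $\xi_1=\lambda g/m_2+O(\lambda^2)$ and $\eta_1=\lambda h/m_1+O(\lambda^2)$, so the claim holds.

Assume it holds up to $s$. For $j\le s$, Lemma S2.1 gives $A=m_2U_j+O(\epsilon+x_j^3/\beta)$ and then $B=m_1V_j+O(\epsilon+x_j^3/\beta)$. Each frame moves by at most the same order. The distance $d$ of the current frames from $(U_0,V_0)$ thus satisfies $\beta\epsilon d\lesssim\lambda y_s\lesssim\lambda x_s$.

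Apply Lemma S2.1 again, now freezing the fluctuations $N_1,N_2$ and $\chi$ at $(U_0,V_0)$. We obtain
$$\begin{aligned}\xi_{s+1}&=\xi_s+(\|\eta_s\|^2\xi_s+\lambda g)/m_2+O(e_s),\\ \eta_{s+1}&=\eta_s+(\langle\xi_{s+1},\xi_s\rangle\eta_s+\lambda h)/m_1+O(e_s),\end{aligned}\tag{S1.4}$$
where
$$e_s=\lambda x_s+\lambda^{1/3}x_s^3+x_s^4/\beta\lesssim(\lambda^{1/3}+x_s/\beta)(\lambda+x_s^3).$$
The errors are negligible compared with the increments. With constants independent of $L_1,L_2$,
$$\alpha_{s+1}-\alpha_s\asymp\lambda+\gamma_s^2\alpha_s,\qquad \gamma_{s+1}-\gamma_s\asymp\lambda+\alpha_s^2\gamma_s .$$

Both sequences increase, by a bounded factor in each sweep. Their relative increments are of order $\lambda/\alpha_s+\gamma_s^2$ and $\lambda/\gamma_s+\alpha_s^2$. So $\alpha_s/\gamma_s$ decreases whenever it is large, and increases whenever it is small. This proves item 2. The increments of $\alpha_s+\gamma_s\asymp x_s$ are then of order $\lambda+x_s^3$, which proves item 3.

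By (S1.4), the tangent of the angle between $\xi_s$ and $g$ increases by at most $Ce_s/x_s$ per sweep, and likewise for $\eta_s$ and $h$. Item 1 follows because
$$\sum_je_j/x_j\lesssim\lambda^{1/3}\log(1/\lambda)+1/\beta\to0 .$$

Take $K=1$. The first sweep with $x_s>1$ occurs at a time of order $\int_0^1(\lambda+x^3)^{-1}dx\asymp\lambda^{-2/3}$. Earlier sweeps have overlaps at most $1/\beta$ and are not accurate. This proves the lower bound.

From that time on, $\alpha_s,\gamma_s\ge c$. Taking $K$ larger, (S1.4) remains valid for any fixed number of further sweeps, and each multiplies $\alpha_s$ and $\gamma_s$ by at least $1+c$. Once both are large, its second line also gives $\|\eta_{s+1}\|\ge\|\xi_{s+1}\|$. For any constant $K'$ we thus reach a time $s=O(\lambda^{-2/3})$ with $K'\le\|\xi_s\|\le\|\eta_s\|$. The condition numbers of $a_s$ and $b_s$ are bounded independently of $K'$.

Start a noise trajectory at $(U_s,V_s)$. It moves by $O(\epsilon)$ per sweep. After $j$ sweeps, the quantities $\|U^\top N_1\|$, $\|V^\top N_2\|$ and $\chi$ are at most $C\{T^{-1/2}+\epsilon(d+j\epsilon)\}=o((j+1)/\beta)$. Its overlaps are therefore at most $C^{j+1}\|b_s\|$, with $C$ independent of $K'$. Lemma S2.4(2) gives the upper bound. ∎

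### S1.4 Proof of Theorem 3.1

Consider the trilinear form $\mathcal X(f,u,v)=T^{-1/2}\sum_tf_tu^\top X_tv$. With one working factor, RPILS updates the unit vectors $f,u,v$ cyclically. Each update contracts $\mathcal X$ with the other two vectors and normalizes. Call the norm before normalization the *gain*. Gains never decrease, since each update maximizes $\mathcal X$ in one argument. By Lemma S2.5, it suffices to reach a fixed gain $K_0$ within $O(\log\log\beta)$ updates.

We use an escape-rate function of the kind familiar in complex dynamics (Hubbard and Papadopol, 1994), viewed as a function of one coordinate of the errors.

*Step 1: isolating one coordinate.* Let $Z_t=U_0^\top X_tV_0$, $\ell=(\mathbb E_TZ_t^2)^{1/2}$ and $f=(Z_t)_t/(\sqrt T\ell)$. With probability tending to one, $\ell\ge c$. Given the factors, each entry of $\mathbb E_TZ_tF_t$ is Gaussian with variance at least $c/T$. Hence $\beta\|\mathbb E_TZ_tF_t\|\ge\sqrt\lambda$ with probability tending to one.

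Let $(\Lambda,u_*,v_*)$ be a leading singular triple of $\beta U(\mathbb E_TZ_tF_t)V^\top/\ell$, which is the signal part of $\mathcal X(f,\cdot,\cdot)$. Put $u_\perp=(I-U_0U_0^\top)u_*$ and $D_t=\sqrt Tf_tu_\perp V_0^\top$.

Given $(F_t,Z_t)_t$, the errors are Gaussian, with covariance at least $I/C_0$ on the subspace of arrays satisfying $U_0^\top E_tV_0=0$ for all $t$. The array $D$ lies in this subspace and has norm at most $\sqrt T$. On an enlarged probability space, we may thus write
$$E=E'+\zeta D,\qquad \zeta\sim N(0,r_0^2),\qquad r_0=K/\beta,\qquad K=\min(\lambda/\sqrt{C_0},\log\beta),$$
with $\zeta$ independent of $(F,E')$.

Condition on $(F,E')$, which determines $Z$. By the net argument of Lemma S2.1, we may assume that the hypotheses of Lemma S2.5 hold for every real $|\zeta|\le1$. Let
$$Y(\zeta)=\mathcal X(f,\cdot,\cdot)=Y(0)+\zeta u_\perp V_0^\top,\qquad z_0=Y(\zeta)V_0,\qquad z_1=Y(\zeta)^\top z_0 .$$
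For $j\ge2$, let $z_j$ be the contraction of $\mathcal X$ with $z_{j-2}$ and $z_{j-1}$. These are the unnormalized iterates, and they are polynomials in $\zeta$.

If $\|z_0(0)\|>K_0+1$, the gain $K_0$ is reached at once. Otherwise $\ell=U_0^\top z_0\le K_0+1$, so $\Lambda\to\infty$. Moreover, for complex $|\zeta|\le1$,
$$\|z_0\|\le C,\qquad\|z_1\|\le C\Lambda .\tag{S1.5}$$

*Step 2: a favorable value of $\zeta$.* Put $r=\beta^{-1/5}$. We have $u_*^\top z_0=\alpha_0+\alpha_1\zeta$, where
$$\alpha_0=\ell\,u_*^\top U_0+u_\perp^\top z_0(0),\qquad \alpha_1=\|u_\perp\|^2 .$$
Thus either $|\alpha_0|\ge c$ or $\alpha_1\ge c$. Also, $v_*^\top z_1-\Lambda u_*^\top z_0$ is a quadratic in $\zeta$ with bounded coefficients. There is therefore a real $\zeta_1\in[-r,r]$ with
$$|u_*^\top z_0(\zeta_1)|\ge cr,\qquad |v_*^\top z_1(\zeta_1)|\ge c\Lambda r.\tag{S1.6}$$
In the first case take $\zeta_1=0$. In the second, the two functions have derivatives at least $c$ and $c\Lambda$ on $[-r,r]$, so each inequality fails on at most a quarter of that interval.

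*Step 3: the escape rate.* Let $\varphi=(1+\sqrt5)/2$, and choose $J\ge4$ minimal with $\varphi^{1-J}\log\beta\le1$. Define
$$\Gamma(\zeta)=\varphi^{-J}\big(\log\|z_J\|+\varphi^{-1}\log\|z_{J-1}\|\big)-\varphi^{-1}\log\Lambda-\log\beta .$$
This function is subharmonic. Put $\ell_j=\|z_j\|/(\|z_{j-1}\|\|z_{j-2}\|)$; for real $\zeta$ these are the gains. The identity $\varphi=1+\varphi^{-1}$ gives
$$\Gamma=\varphi^{-2}\log\|z_0\|+\varphi^{-1}\log\frac{\|z_1\|}{\Lambda}+\sum_{j=2}^J\varphi^{-j}\log\ell_j-\log\beta ,\tag{S1.7}$$
and $\sum_{j=2}^J\varphi^{-j}=1-\varphi^{1-J}$.

Since $\ell_j\le C\beta$, also for complex $|\zeta|\le1$, (S1.5) implies $\Gamma\le C$ on the unit disc.

At $\zeta_1$, the normalized overlaps $\|a\|,\|b\|$ of $z_0,z_1$ are at least $cr$, and $\beta r^2\to\infty$. Lemma S2.5 gives $\ell_2\ge c\beta\|a\|\|b\|$, $\ell_3\ge c\beta\|b\|$, and $\ell_j\ge c\beta$ for $j\ge4$. Substituting in (S1.7) and using (S1.6),
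$$\Gamma(\zeta_1)\ge\varphi^{-2}\log\|U^\top z_0\|+\varphi^{-1}\log\frac{\|V^\top z_1\|}{\Lambda}-C\ge\log r-C .$$

At the actual Gaussian value $\zeta$, Lemma S2.6 now gives $\Gamma(\zeta)\ge\log(K/\beta)-O_P(1)$. On the other hand, (S1.5), (S1.7) and the monotonicity of the gains give $\Gamma(\zeta)\le C+\log^+\ell_J-\log\beta$. Hence $\log^+\ell_J\ge\log K-O_P(1)\to\infty$. Since $J=O(\log\log\beta)$, the proof is complete. ∎

## S2 Lemmas

**Lemma S2.1.** *Under Assumption 2.1, the following statements hold with probability tending to one. First,*
$$\sup\big|\mathbb E_T(u^\top E_tv)(\tilde u^\top E_t\tilde v)-(u^\top\Sigma_1\tilde u)(v^\top\Sigma_2\tilde v)\big|\le C(\epsilon+\epsilon^2),\tag{S2.1}$$
*where the supremum is over unit vectors. Next, uniformly over orthonormal frames,*
$$A^E=\operatorname{tr}(\hat V^\top\Sigma_2\hat V)\Sigma_1\hat U+N_1,\qquad B^E=\operatorname{tr}(\hat U^\top\Sigma_1\hat U')\Sigma_2\hat V+N_2 .$$
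*The functions $N_i$ and their Lipschitz constants are $O(\epsilon+\epsilon^2)$, while $\chi$ and its Lipschitz constant are $O(\epsilon)$. Moreover,*
$$\begin{aligned}A&=U\Phi+A^E+U\cdot O(\beta\|b\|\chi)+O(\beta\epsilon\|a\|\|b\|),\\ B&=V\Psi+B^E+V\cdot O(\beta\|a'\|\chi)+O(\beta\epsilon\|a\|\|b\|),\end{aligned}\tag{S2.2}$$
*and*
$$\begin{aligned}\Phi&=\beta^2\{\operatorname{tr}(b^\top\Omega_2b)\Omega_1+O(T^{-1/4}\|b\|^2)\}\,a,\\ \Psi&=\beta^2\{\operatorname{tr}(a^\top\Omega_1a')\Omega_2+O(T^{-1/4}\|a\|\|a'\|)\}\,b .\end{aligned}\tag{S2.3}$$

*Proof.* For fixed vectors, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation $x$ in (S2.1) by $2\exp\{-cT\min(x,x^2)\}$. A union bound over nets of size $e^{Cp}$, together with multilinearity, proves (S2.1). The same argument gives spectral norm $O(\epsilon)$ for each $\mathbb E_TF_{t,ij}E_t$. By Chebyshev's inequality, the sample second moments of the factors have error at most $T^{-1/4}$. The remaining assertions follow by expanding $X_t=\beta UF_tV^\top+E_t$. ∎

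Call a sweep *aligned* if $\langle a',\Phi\rangle\ge c\|a'\|\|\Phi\|$. By (S2.3), this implies $\operatorname{tr}(a^\top\Omega_1a')\gtrsim\|a\|\|a'\|$ for large $T$. Thus
$$\Phi=\beta^2\|b\|^2Ga\quad\text{always},\qquad \Psi=\beta^2\|a\|\|a'\|G'b\quad\text{in an aligned sweep},\tag{S2.4}$$
where $G$ and $G'$ have singular values of order one.

**Lemma S2.2.** *Let $\hat U'=\operatorname{pol}(A)$ and $a'=U^\top\hat U'$, where $A$ has at least as many columns as $U$.*

1. $\|\operatorname{pol}(A)-\operatorname{pol}(A^0)\|\le2\|A-A^0\|/\nu_{\min}(A^0)$.
2. $\|a'\|\ge\|U^\top A\|/\|A\|$, $\ \nu_{\min}(a')\ge\nu_{\min}(U^\top A)/\|A\|$, *and* $\langle a',U^\top A\rangle\ge\|U^\top A\|^2/\|A\|$.
3. *If $t=\|(I-UU^\top)A\|/\nu_{\min}(U^\top A)$, then $\|(I-\hat U'\hat U'^\top)U\|\le t$ and $\nu_{\min}(a')\ge1/(1+t)$.*

*Proof.* Let $\Delta=\operatorname{pol}(A^0)-\operatorname{pol}(A)$. Then $\langle\Delta,A\rangle\le0$, whereas $\langle\Delta,A^0\rangle\ge\nu_{\min}(A^0)\|\Delta\|^2/2$. This proves (1).

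For (2), use $U^\top A=a'H$, where $H=(A^\top A)^{1/2}$ satisfies $H^2\preceq\|A\|H$.

For (3), the columns of $Y=A(U^\top A)^+$ lie in the span of $\hat U'$, and $Y$ satisfies $U^\top Y=I$ and $\|Y-U\|\le t$. ∎

**Lemma S2.3.** *On the event of Lemma S2.1, there are constants $\kappa_0,C_*>0$ such that the following holds for large $T$. If*
$$\kappa:=\frac{1+\epsilon}{\beta\,\nu_{\min}(a_s)\,\nu_{\min}(b_s)}\le\kappa_0,$$
*then every sweep from $s+2$ onwards is accurate.*

*Proof.* By (S2.2) and (S2.4),
$$\|A-U\Phi\|\le C\beta(1+\epsilon)\|b\|\le C\kappa\,\nu_{\min}(\Phi).$$
Since $\langle\hat U',A\rangle\ge\|A\|$, we get $\langle a',\Phi\rangle\ge\|\Phi\|/2$. The sweep is aligned and $\|a'\|\asymp1$. Therefore
$$\|B-V\Psi\|\le C\beta(1+\epsilon)\le C\kappa\,\nu_{\min}(\Psi).$$
Lemma S2.2(3) gives $\nu_{\min}(a'),\nu_{\min}(b')\ge1/2$. The argument repeats at every later sweep, with $\kappa\le4(1+\epsilon)/\beta\le4\kappa_0$.

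At those sweeps, $\nu_{\min}(U^\top A)\ge c\beta^2$ and $\|(I-UU^\top)A\|\le C(\beta\epsilon+1+\epsilon^2)$, and likewise for $B$. As $\epsilon\le\beta$, Lemma S2.2(3) gives (2.2). ∎

**Lemma S2.4.** *There is $\epsilon_0>0$ such that the following hold on the event of Lemma S2.1, for $\epsilon\le\epsilon_0$ and large $T$.*

1. *Along any noise trajectory, $A^E$ and $B^E$ have all singular values in $[c,C]$.*
2. *For every $M$ there is $K$ with the following property. Let $(U_s,V_s)$ be an RPILS trajectory and $(U_s^0,V_s^0)$ a noise trajectory, and put $d_s=\|U_s-U_s^0\|+\|V_s-V_s^0\|$. Suppose*
$$\beta\|a_1\|\ge K,\qquad \operatorname{cond}(a_1)+\operatorname{cond}(b_1)\le M,\qquad \|a_1\|+d_1\le M\|b_1\|,$$
$$\|U^\top U_s^0\|+\|V^\top V_s^0\|+\chi(U_s^0,V_s^0)\le M^s\|b_1\|\quad\text{for all }s\ge1 .$$
*Then every sweep $s\ge\log_2\log\beta+4$ is accurate.*

*Proof.* Lemma S2.1 gives (1) for $A^E$. It follows that $\langle\hat U',A^E\rangle\ge c$, so $\operatorname{tr}(\hat U^\top\Sigma_1\hat U')\ge c$. This gives (1) for $B^E$.

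For (2), put $x_s=\beta\|a_s\|$ and $S=\lceil\log_2\log\beta\rceil+1$. Choose $L$ large, and then $K$ much larger. We show by induction that, for $s\le S$,
$$\begin{gathered}\operatorname{cond}(a_s)+\operatorname{cond}(b_s)\le L^s,\qquad \|a_s\|+d_s\le L\|b_s\|,\\ \|b_1\|\le L^s\|b_s\|,\qquad x_s\ge\min\{K^{2^{s-1}},\beta/L\}.\end{gathered}\tag{S2.5}$$
The constants $c,C$ below do not depend on $L$ or $K$. Since $\beta\gtrsim K$, the ratio $L^{Cs}/x_s$ can be made arbitrarily small, uniformly over $s\le S$, by taking $K$ large. Drop the index $s$, and let $A^0,B^0$ be the matrices of the noise trajectory.

*Row update.* By (S2.4), $\|\Phi\|\asymp x\beta\|b\|^2$. By (S2.2), (S2.5) and the Lipschitz bounds in Lemma S2.1,
$$\|A-U\Phi-A^0\|+\|U^\top A^0\|\le L^{Cs}\beta\|b\|^2\le L^{Cs}\nu_{\min}(\Phi)/x .$$
Here we used $\|U^\top A^0\|\asymp\|U^\top U^0_{s+1}\|$. Thus $U^\top A$ differs from $\Phi$ by a small fraction of $\nu_{\min}(\Phi)$. Also $\|A-A^0\|\le2\|\Phi\|$ and $\|A\|\le C(1+\|\Phi\|)$. Lemma S2.2(1)–(2) now show that the sweep is aligned and that
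$$\|a'\|\asymp\min(1,\|\Phi\|),\qquad \|U_{s+1}-U_{s+1}^0\|\le C\|a'\|,\qquad \operatorname{cond}(a')\le C\operatorname{cond}(a).$$
Since $\beta\|\Phi\|\ge cx^3/L^2$, we get $x':=\beta\|a'\|\ge\min(x^2,c\beta)$. In particular $x'\ge cx$.

*Column update.* Alignment gives $\|\Psi\|\asymp xx'\|b\|$. As before,
$$\begin{aligned}\|B-V\Psi-B^0\|+\|V^\top B^0\|&\le C\{d+\|a'\|+x'\chi+x\|b\|\}+L^{Cs}\|b\|\\&\le L^{Cs}x'\|b\|\le L^{Cs}\nu_{\min}(\Psi)/x .\end{aligned}$$
Hence
$$\|b'\|\asymp\min(1,\|\Psi\|),\qquad \|V_{s+1}-V_{s+1}^0\|\le C\|b'\|,\qquad \operatorname{cond}(b')\le C\operatorname{cond}(b).$$
Since $\|\Psi\|\ge\|a'\|+\|b\|$, this proves (S2.5) at $s+1$.

At $s=S$ we have $\|a_S\|\ge1/L$ and $\|b_S\|\ge1/L^2$. Lemma S2.3 applies with $\kappa\le L^{CS}/\beta$. ∎

**Lemma S2.5.** *Let $m_1=m_2=1$. Suppose that the factor bounds in Assumption 3.1 hold, and that $\mathbb E_T(u^\top E_tv)^2\le C$ for all unit vectors $u,v$. If $\beta\|a\|\|b\|$ exceeds a sufficiently large constant, the three gains in the next sweep are at least*
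$$c\beta\|a\|\|b\|,\qquad c\beta\|b\|,\qquad c\beta .$$
*Moreover, there is a constant $K_0$ such that, once a gain reaches $K_0$, the bound in (3.1) holds from two sweeps later onwards.*

*Proof.* The first gain is $\ell=\{\mathbb E_T(\hat U^\top X_t\hat V)^2\}^{1/2}\asymp\beta\|a\|\|b\|$. The other two are $\|A\|/\ell$ and $\|B\|/\ell$.

By Cauchy–Schwarz, $A=U\Phi+O(\beta\|b\|)$ and $B=V\Psi+O(\beta)$. Since $\|\Phi\|\asymp\beta^2\|a\|\|b\|^2$, the second bound follows, and $a'^\top\Phi\ge\|\Phi\|/2$. The identity $b^\top\Psi=a'^\top\Phi$ then gives $\|\Psi\|\ge c\beta^2\|a\|\|b\|$. This proves the third bound.

If some gain is at least $K_0$, monotonicity implies that the next sweep starts with $\beta\|a\|\|b\|\ge c(K_0-C)$. All gains after that sweep are at least $c\beta$. The part of each unnormalized update orthogonal to the loading space is $O(1)$, which gives (3.1). ∎

**Lemma S2.6.** *Let $\beta\to\infty$, $r=\beta^{-1/5}$ and $r_0=K/\beta$, with $1\le K\le\log\beta$. Let $\Gamma\le C$ be subharmonic on the unit disc, with $\Gamma(\zeta_1)\ge\log r-C$ for some $|\zeta_1|\le r$. If $\zeta\sim N(0,r_0^2)$ is real, then $\Gamma(\zeta)\ge\log r_0-O_P(1)$, uniformly over such $\Gamma$.*

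*Proof.* Subtract a constant so that $\Gamma\le0$. The Riesz decomposition (Ransford, 1995) states that
$$-\Gamma(z)=h(z)+\int g(z,w)\,d\mu(w),\qquad g(z,w)=\log\Big|\frac{1-\bar wz}{z-w}\Big|,$$
where $h\ge0$ is harmonic and $\mu$ is a positive measure on the disc.

With probability tending to one, $|\zeta|\le r$. The function $h+\int_{|w|>3r}g\,d\mu$ is nonnegative and harmonic on $|z|<3r$. By Harnack's inequality, its value at $\zeta$ is at most four times its value at $\zeta_1$. For $|w|\le3r$,
$$g(\zeta_1,w)\ge\log\frac1{8r},\qquad g(\zeta,w)\le\log\frac2{r_0}+\log^+\frac{r_0}{|\zeta-w|}.$$
The first inequality and the hypothesis give $\mu\{|w|\le3r\}\le2$ for large $\beta$.

Set $\theta=\log(2/r_0)/\log\{1/(8r)\}$, which tends to $5$. Then
$$-\Gamma(\zeta)\le-\theta\,\Gamma(\zeta_1)+\int_{|w|\le3r}\log^+\frac{r_0}{|\zeta-w|}\,d\mu(w).$$
The first term is at most $\log(1/r_0)+C$. The integral has expectation at most $2$, because the density of $\zeta$ is bounded by $1/(r_0\sqrt{2\pi})$. Markov's inequality completes the proof. ∎
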